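\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tto}{\rightrightarrows}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}

\title{Characterization of the expected value functions of linear bilevel programs under the neutral belief}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
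\maketitle

\begin{abstract}
This paper concerns linear bilevel programs in which the leader regards the follower's response as uniformly distributed on the moving set of optimal responses. The leader's expected cost is then known to be a Lipschitz function of her decision. We determine which functions arise in this way. They are exactly the continuous piecewise rational functions whose denominators agree near each point, up to a positive continuous factor, with a homogeneous polynomial centered at that point. In particular, although all the data are linear, these functions form an algebra that is closed under division by its positive members. Every continuous piecewise rational function of one variable occurs, while in two or more variables there are rational functions of arbitrarily high finite smoothness that do not. As applications, we show that polynomial costs and densities produce no new objectives, that the expected value of a smooth cost is a difference of convex functions with an explicit control function, and that the leader's problem is hard for the existential theory of the reals.
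\end{abstract}

\section{Introduction}\label{sec:intro}

In a linear bilevel program, a leader chooses $x$ in a polytope $X$, and a follower answers with a point of
\begin{equation}\label{eq:S}
S(x):=\argmin_y\{c^\top y: Ax+By\le b\}.
\end{equation}
When this set is not a singleton, the leader may treat the answer as random. The \emph{neutral belief} assigns to $x$ the uniform distribution $\iota_x$ on $S(x)$, and leads to the minimization over $X$ of
\begin{equation}\label{eq:phi}
\phi(x):=g^\top x+\E_{\iota_x}[h^\top y].
\end{equation}
This is a stochastic program with decision-dependent uncertainty, in which the support moves and may change dimension.

Beliefs over the follower's responses go back to Mallozzi and Morgan \cite{MM}. Salas and Svensson \cite{SS} proved that $\phi$ is continuous, and Cotrina, Flores, Salas and Svensson \cite[Corollary 5.5]{CFSS} proved that it is Lipschitz, with first-order methods in mind. It is also piecewise rational, because volumes and moments of Minkowski combinations are polynomials in the coefficients (see \cite[Chapter 5]{Sch}). For a different belief, induced by a random cost vector $c$, the expected value is piecewise affine \cite{MSS}.

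All these results are necessary conditions on $\phi$. In this work we ask for the converse: \emph{which Lipschitz functions are of the form \eqref{eq:phi}?} The answer tells how much structure a method for this problem can rely on. The corresponding question has been studied for other models. Blair and Jeroslow \cite{BJ} identified the value functions of integer programs with the Gomory functions. Hempel, Goulart and Lygeros \cite{HGL} showed that every continuous piecewise affine function is a linear image of the solution of a parametric linear program, which settles our question when $S$ is single-valued. Bolte, Le, Pauwels and Vaiter \cite{BLPV} showed that every semialgebraic function is the value function of a polynomial bilevel program. In \eqref{eq:phi} the only source of curvature is the averaging, and we know of no earlier description of what it can produce.

Our main result, Theorem~\ref{thm:main}, gives two descriptions. A function has the form \eqref{eq:phi} if and only if either of the following equivalent conditions holds:
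\begin{enumerate}
\item[(I)] it is continuous and piecewise rational over finitely many polytopes, and each denominator is \emph{conical}, meaning that near every point $\bar x$ of its piece it is a homogeneous polynomial in $x-\bar x$ times a positive continuous function;
\item[(II)] it is obtained from constants by finitely many sums, products, reciprocals of positive functions, and perspectives $f\mapsto \ell\, f(\psi/\ell)$ with $\ell$ and $\psi$ piecewise affine.
\end{enumerate}
Condition (I) can be tested on any given formula in lowest terms. For instance, on $[-1,1]^2$ the function $x_1^3/(x_1^2+x_2^2)$ is of the form \eqref{eq:phi}, and the $C^1$ function $x_1^7/(x_1^4+x_2^2)$ is not, however many variables the follower has.

Section~\ref{sec:pre} sets up the problem and introduces conical polynomials. Section~\ref{sec:families} contains the tools: a way to multiply expected values using only linear constraints, a gluing formula, and a rescaling that removes the changes of dimension. The characterization is proved in Section~\ref{sec:main}. Section~\ref{sec:app} treats polynomial data, decompositions into convex functions and complexity. Section~\ref{sec:conclusion} lists some open questions.

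\section{Preliminaries and problem formulation}\label{sec:pre}

\subsection{General notation}

Polytopes are nonempty, convex and compact. A polynomial on a polytope $C$ is a polynomial function on its affine hull $\aff C$, which we identify with $\R^{\dim C}$ when convenient. The relative interior of $C$ is $\ri C$, and the uniform distribution on $C$ is the Lebesgue measure of $\aff C$, restricted to $C$ and normalized.

A map on a polytope is \emph{PL} if it is continuous and piecewise affine with finitely many polyhedral pieces. We use three standard facts. Compositions of PL maps are PL. Every PL function is a difference of convex PL functions. Finally, a polytope that is a finite union of polytopes $X_i$ has a triangulation in which every simplex lies in some $X_i$.

\subsection{Problem formulation}

For a polytope $X$, let $\NN(X)$ be the set of all functions \eqref{eq:phi}, where the data $(A,B,b,c,g,h)$ are real and of any size, and the polyhedron $\{(x,y):Ax+By\le b\}$ is bounded and projects onto $X$. Our aim is to describe $\NN(X)$.

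It helps to remove the follower's objective from the model. A \emph{polyhedral family} over $X$ is a map $P:X\tto\R^m$ with nonempty bounded values of the form
\[
P(x)=\{y: By\le r(x)\},\qquad r \text{ PL}.
\]
Its graph is compact. We again write $\iota_x$ for the uniform distribution on $P(x)$. A \emph{linear variable} over $X$ consists of such a family and a function $z(x,y)=\pi(x)+h^\top y$ with $\pi$ PL. For each $x$ we regard $z(x,\cdot)$ as a random variable under $\iota_x$, so that its mean $\E z$ and its other moments are functions on $X$. We call $z$ \emph{positive} if $z>0$ on the graph of $P$. By compactness, linear variables are bounded on this graph, and positive ones are bounded away from zero.

The next lemma adapts the construction of \cite{HGL}.

\begin{lemma}\label{lem:means}
The map \eqref{eq:S} is a polyhedral family, and $\NN(X)$ is the set of means of linear variables over $X$.
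\end{lemma}

\begin{proof}
The optimal value $v(x)$ of the follower is PL, and $S(x)=\{y:By\le b-Ax,\ c^\top y\le v(x)\}$. This gives the first assertion and one inclusion.

Conversely, take a linear variable. After adding to $y$ a coordinate constrained to equal $\pi(x)$, we may assume $\pi=0$. Write $r=r^+-r^-$, where $r^+$ and $r^-$ have convex PL components, all bounded by a constant $\kappa$. Let the follower choose $(y,w^+,w^-)$ so as to minimize the sum of the entries of $w^+$ and $w^-$, subject to
\[
x\in X,\qquad r^\pm(x)\le w^\pm\le\kappa\mathbf 1,\qquad By\le w^+-w^-.
\]
These constraints define a bounded polyhedron that projects onto $X$. The solution set is $P(x)\times\{r^+(x)\}\times\{r^-(x)\}$, on which $h^\top y$ has the required mean.
\end{proof}

\subsection{Conical polynomials}

A nonzero polynomial $q$ on a polytope $C$ is \emph{conical on $C$} if, for every $\bar x\in C$, there are a homogeneous polynomial $H$ and a positive continuous function $e$ on a neighborhood $U$ of $\bar x$ in $C$ such that
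\begin{equation}\label{eq:conical}
q(x)=e(x)\,H(x-\bar x),\qquad\forall x\in U.
\end{equation}
We may normalize $e(\bar x)=1$. Letting $x\to\bar x$ along rays then shows that $H$ is the lowest-degree homogeneous part of the Taylor expansion of $q$ at $\bar x$. So the condition says that $q$ divided by this part extends continuously to a whole neighborhood of $\bar x$ in $C$.

A \emph{presentation} of a continuous function $\phi:X\to\R$ is a finite family $(C_i,p_i,q_i)$, where the $C_i$ are polytopes of the same dimension as $X$ with union $X$, and $p_i$ and $q_i\neq0$ are polynomials with $q_i\phi=p_i$ on $C_i$. If a presentation exists, $\phi$ is \emph{piecewise rational}. The presentation is \emph{conical} if each $q_i$ is conical on $C_i$. It is \emph{reduced} if $p_i$ and $q_i$ are coprime for each $i$. By continuity of $\phi$, common factors can always be cancelled.

\begin{example}\label{ex:conical}
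Polynomials without zeros in $C$, nonzero affine functions and nonzero polynomials of one variable are conical. So are $x_1^2+x_2^2$ and all products of conical polynomials. The condition can fail in the following two ways.
\begin{enumerate}
\item For $q=x_1^4+x_2^2$ on $[-1,1]^2$ and $\bar x=0$, we get $H=x_2^2$. It vanishes along an axis on which $q$ has an isolated zero.
\item For $q=x_1x_2+x_3$ on $[1,2]\times[0,1]^2$ and $\bar x=(1,0,0)$, we get $H=x_2+x_3$. Here $H\le q\le 2H$, but
\[
\frac qH=1+(x_1-1)\frac{x_2}{x_2+x_3}
\]
has no limit at the points $(x_1,0,0)$ with $x_1>1$.\hfill$\Diamond$
\end{enumerate}
\end{example}

\section{Some properties of polyhedral families}\label{sec:families}

\subsection{Products and quotients}

We use two constructions. The first is the product $P_1(x)\times P_2(x)$, on which linear variables defined on $P_1$ and on $P_2$ become independent. It shows that $\NN(X)$ is a vector space. This space contains the PL functions.

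The second is a geometric form of size-biasing. Given a positive linear variable $W$ on $P$, consider the polyhedral family
\begin{equation}\label{eq:weight}
P^W(x):=\{(y,w): y\in P(x),\ |w|\le W(x,y)\}.
\end{equation}
Under the uniform distribution on $P^W(x)$, the vector $y$ has density $W/\E W$ with respect to $\iota_x$, and given $y$ the coordinate $w$ is uniform on $[-W,W]$.

Let $\NN^+(X)$ be the set of means of positive linear variables. At this stage we do not know that a positive member of $\NN(X)$ is such a mean.

\begin{lemma}\label{lem:product}
If $f_1,f_2\in\NN(X)$ and $g\in\NN^+(X)$, then $f_1f_2/g\in\NN(X)$. In particular, $\NN(X)$ is closed under products.
\end{lemma}

\begin{proof}
Let $\VV$ be the linear span of the variances of all linear variables over $X$. Take a linear variable $z$ with mean $f$, variance $\kappa_2$ and third central moment $\kappa_3$. Take any $g\in\NN^+(X)$, say $g=\E\zeta$ with $\zeta$ positive. Realize $z$, a copy $z'$ of $z$, and $\zeta$ independently on a product family. For small $|\varepsilon|$, the variable $W:=\zeta+\varepsilon(z-z')$ is positive, with $\E W=g$ and $\E[W\mid z]=g+\varepsilon(z-f)$. On the family \eqref{eq:weight}, the mean and the variance of $z$ are therefore
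\[
f+\varepsilon\frac{\kappa_2}{g}
\qquad\text{and}\qquad
\kappa_2+\varepsilon\frac{\kappa_3}{g}-\varepsilon^2\frac{\kappa_2^2}{g^2}.
\]
Subtracting $f$ from the first expression, and comparing $\varepsilon$ with $-\varepsilon$ in the second, we obtain
\begin{equation}\label{eq:cumulants}
\kappa_2/g\in\NN(X)\qquad\text{and}\qquad \kappa_3/g\in\VV.
\end{equation}

Now suppose that $z$ is positive, and use \eqref{eq:weight} with $W=z$. The coordinate $w$ has mean zero and variance
\[
\frac{\E z^3}{3f}=\frac{f^2}{3}+\kappa_2+\frac{\kappa_3}{3f}.
\]
By \eqref{eq:cumulants} with $g=f$, it follows that $f^2\in\VV$ for every $f\in\NN^+(X)$. The set $\NN^+(X)$ is closed under sums. It also spans $\NN(X)$, since every linear variable becomes positive after adding a constant. By polarization, $f_1f_2\in\VV$ for all $f_1,f_2\in\NN(X)$. The first relation in \eqref{eq:cumulants} now gives the result by linearity.
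\end{proof}

\begin{remark}\label{rem:rational}
If the variables we start from have affine $r$ and $\pi$ with rational coefficients, and rational $B$ and $h$, the proof preserves this, as long as the auxiliary constants are chosen rational. Hence every polynomial with rational coefficients on a rational polytope has the form \eqref{eq:phi} with rational data and $c=0$.
\end{remark}

\subsection{Perspectives and gluing}

Let $f$ be a function on a polytope $X'$. Let $\ell\ge0$ and $\psi$ be PL maps on a polytope $X$ such that $\psi(x)\in\ell(x)X'$ for all $x$. The corresponding \emph{perspective} of $f$ is the function
\[
x\in X\mapsto \ell(x)\,f\big(\psi(x)/\ell(x)\big),
\]
with value $0$ where $\ell(x)=0$. The choice $\ell=1$ covers restrictions and PL changes of variable. The choice $f=1$ gives $\ell$ itself.

A class $\A$, which assigns to each polytope $X$ a set $\A(X)$ of functions on $X$, is \emph{stable} if it contains the constants and is closed under sums, products and perspectives.

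\begin{lemma}\label{lem:stable}
The class $\NN$ is stable.
\end{lemma}

\begin{proof}
Only perspectives remain to be checked. Let $f$ be the mean of $\pi+h^\top y$ on the family $P=\{y:By\le r\}$ over $X'$. The map $(\xi,s)\mapsto s\,r(\xi/s)$ is continuous and piecewise linear on the cone $\{(\xi,s):s\ge0,\ \xi\in sX'\}$. So the componentwise perspective $\hat r$ of $r$ is PL, and likewise the perspective $\hat\pi$ of $\pi$. The set $\{y:By\le\hat r(x)\}$ equals $\ell(x)P(\psi(x)/\ell(x))$ if $\ell(x)>0$, and $\{0\}$ otherwise. The mean of $\hat\pi+h^\top y$ on it is the perspective of $f$.
\end{proof}

\begin{lemma}\label{lem:glue}
Let $\A$ be stable, and let the polytope $X$ be a finite union of polytopes $X_i$. If $f:X\to\R$ satisfies $f|_{X_i}\in\A(X_i)$ for all $i$, then $f\in\A(X)$.
\end{lemma}

\begin{proof}
Take a triangulation $\mathcal T$ of $X$ in which every simplex lies in some $X_i$. We regard $\mathcal T$ as the family of vertex sets of its simplices of all dimensions, including $\emptyset$. For a vertex $v$, let $\mu_v$ be the function that is affine on each simplex, equals $1$ at $v$ and vanishes at the other vertices. For $\nu\in\mathcal T$, let $f_\nu$ be the perspective of $f$ with $\ell=\sum_{v\in\nu}\mu_v$ and $\psi=\sum_{v\in\nu}\mu_v\,v$. It only involves the values of $f$ on $\conv\nu$, so $f_\nu\in\A(X)$. We claim that
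\[
f=\sum_{\tau\in\mathcal T}\ \sum_{\nu\subseteq\tau}(-1)^{|\tau\setminus\nu|}f_\nu .
\]
Fix $x$ and set $\tau_x:=\{v:\mu_v(x)>0\}\in\mathcal T$. Then $f_\nu(x)=f_{\nu\cap\tau_x}(x)$. If $\tau$ has a vertex outside $\tau_x$, the terms of the inner sum cancel in pairs at $x$. By M\"obius inversion, the sum over $\tau\subseteq\tau_x$ equals $f_{\tau_x}(x)=f(x)$.
\end{proof}

\subsection{Reduction to constant dimension}

Let $\sigma$ be an $n$-simplex, $n\geq1$, with ordered vertices $v_0,\dots,v_n$ and barycentric coordinates $\mu_0,\dots,\mu_n$. Set $t_k:=\mu_k+\dots+\mu_n$. Then $t_1,\dots,t_n$ are affine coordinates with origin $v_0$, and $\sigma$ is given by $1=t_0\ge t_1\ge\dots\ge t_n\ge0$. The substitution
\begin{equation}\label{eq:duffy}
t_k=u_1\cdots u_k,\qquad\text{that is,}\qquad \mu_k=t_k(1-u_{k+1})\ \text{ with } u_{n+1}:=0,
\end{equation}
defines a polynomial surjection $\Phi:[0,1]^n\to\sigma$. These coordinates are familiar from the treatment of singular integrals \cite{Duffy,Hepp}.

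Two points of the cube have the same image exactly when they agree up to and including their first zero coordinate. Hence a continuous function $R$ on the cube is of the form $f\circ\Phi$ if and only if
\begin{equation}\label{eq:descent}
\text{for each $k$, on the face $\{u_k=0\}$, $R$ does not depend on } u_{k+1},\dots,u_n.
\end{equation}
In that case $f$ is continuous, by compactness of the cube.

We call a polynomial in $u$ \emph{split} if, for each $k$, its restriction to $\{u_k=0\}$ is the product of a polynomial in $u_1,\dots,u_{k-1}$ and a polynomial in $u_{k+1},\dots,u_n$.

The next proposition rescales $P(x)$ so that its dimension never drops. On the faces $\{u_k=0\}$ the rescaled set is a Cartesian product. This can be seen as an exact form of the approximation by rectangles used in \cite{SS,CFSS}.

\begin{proposition}\label{prop:cube}
Let $P$ be a polyhedral family over a polytope $X$ of dimension $n\ge1$, and let $\bar x\in X$. There is a triangulation of $X$ into ordered $n$-simplices, with $\bar x$ as the first vertex of every simplex that contains it, that has the following property. For each simplex there are finitely many polynomials $V_i(u)$ and polynomial maps $\Psi_i(u,\omega)$ such that $V:=\sum_iV_i$ is split and positive on $[0,1]^n$, and
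\begin{equation}\label{eq:cube}
\E_{\iota_{\Phi(u)}}[f]=\frac1{V(u)}\sum_iV_i(u)\int_\Delta f(\Psi_i(u,\omega))\,d\omega
\end{equation}
for all $u\in[0,1]^n$ and all continuous $f:\R^m\to\R$. Here $\Delta$ is a standard simplex and $d\omega$ is its uniform distribution.
\end{proposition}

\begin{proof}
\emph{Step 1: the triangulation.} We first recall why $P$ is piecewise affine in the sense of Minkowski sums (see also \cite{MSS}). For each set $I$ of $m$ independent rows of $B$, let $y_I(x):=B_I^{-1}r_I(x)$. Cut $X$ by finitely many hyperplanes into a polyhedral complex that has $\bar x$ as a vertex, in such a way that on each cell $r$ is affine and no component of any $r-By_I$ takes both a positive and a negative value.

Fix a cell $C$ and $a\in\R^m$. At a point of $\ri C$, choose a primal and dual feasible basis $I$ for the maximization of $a^\top y$ over $P(x)$. By the sign condition, $I$ is primal feasible on all of $C$, hence optimal on all of $C$. So the support function of $P(x)$ is affine in $x\in C$. Equivalently, $P$ maps convex combinations in $C$ to Minkowski combinations.

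We take the barycentric subdivision of this complex. Its $n$-simplices have vertices $v_k\in\ri C_k$ for a chain of cells $C_0\subset\dots\subset C_n$, and this order has the required property at $\bar x$. Fix one of them. Choose $a_k\in P(v_k)$, and set $K_k:=P(v_k)-a_k$ and $E_k:=\spn K_k$. Then
\begin{equation}\label{eq:minkowski}
P(\Phi(u))=a(u)+\sum_{k=0}^n\mu_kK_k,\qquad a(u):=\sum_{k=0}^n\mu_ka_k .
\end{equation}
The point $v_k$ is a proper convex combination of $v_{k-1}$ and another point of $C_k$. Thus $P(v_k)$ contains a homothetic copy of $P(v_{k-1})$, and $E_0\subseteq\dots\subseteq E_n$.

\emph{Step 2: the rescaling.} Let $\Pi_j$ be the orthogonal projection of $E_n$ onto $L_j:=E_j\cap E_{j-1}^\perp$, where $E_{-1}:=\{0\}$. Define
\[
T(u):=\sum_{j=0}^nt_j\Pi_j,\qquad
\Lambda_k(u):=\sum_{j=0}^k u_{j+1}\cdots u_k\,\Pi_j,
\]
with empty products equal to $1$, and
\[
Q(u):=\sum_{k=0}^n(1-u_{k+1})\Lambda_k(u)K_k .
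\]
On $E_k$, the map $T\Lambda_k$ is multiplication by $t_k$. So \eqref{eq:duffy} and \eqref{eq:minkowski} give
\[
P(\Phi(u))=a(u)+T(u)Q(u).
\]

The polytope $Q(u)$ has full dimension in $E_n$ for every $u\in[0,1]^n$. Indeed, it contains $0$ and each of its summands. Given $j$, let $k\ge j$ be the first index with $u_{k+1}<1$. Then $u_{j+1}\cdots u_k=1$, so $\Lambda_k$ is the identity on $L_j$, and the span of the $k$th summand contains $L_j$. Therefore the volume $V(u)$ of $Q(u)$ in $E_n$ is positive. (A point has zero-dimensional volume $1$.)

Suppose that $u_k=0$. The summands of index less than $k$ lie in $E_{k-1}$ and depend only on $u_1,\dots,u_{k-1}$. In the other summands the coefficient of $\Pi_j$ vanishes for $j<k$, so they lie in $E_{k-1}^\perp$ and depend only on $u_{k+1},\dots,u_n$. Thus
\begin{equation}\label{eq:product}
Q(u)=Q'(u_1,\dots,u_{k-1})\times Q''(u_{k+1},\dots,u_n)\qquad\text{if } u_k=0.
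\end{equation}

It follows that $a(u)+T(u)(\cdot)$ maps the uniform distribution on $Q(u)$ to $\iota_{\Phi(u)}$, for every $u$ in the cube. If no $u_k$ vanishes, this holds because $T(u)$ is invertible. Otherwise, apply \eqref{eq:product} to the first $k$ with $u_k=0$, and note that $T(u)$ is invertible on $E_{k-1}$ and zero on its orthogonal complement.

\emph{Step 3: the formula.} For $u\in(0,1)^n$ all $\mu_k$ are positive. The polytopes $\sum_k\mu_kK_k$ then share one normal fan, and each vertex is $\sum_k\mu_kw_k$ for fixed points $w_k\in K_k$. Subdivide these polytopes barycentrically, using in each face the average of its vertices. The new vertices have the same form. Applying $T(u)^{-1}$, we get a triangulation of $Q(u)$ of fixed combinatorial type, whose vertices $\sum_k(1-u_{k+1})\Lambda_k(u)w_k$ are polynomial in $u$.

The determinant of the $i$th full-dimensional simplex does not vanish on the connected set $(0,1)^n$, so its volume $V_i(u)$ is a polynomial there. Let $\Gamma_i(u,\cdot)$ be its affine parametrization by $\Delta$, and let $\Psi_i:=a+T\Gamma_i$. Then
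\[
\int_{Q(u)}f(a(u)+T(u)y)\,dy=\sum_iV_i(u)\int_\Delta f(\Psi_i(u,\omega))\,d\omega
\]
on $(0,1)^n$. Both sides are continuous on $[0,1]^n$, because $Q$ is convex-valued and continuous for the Hausdorff distance. So the identity holds on the closed cube. The case $f=1$ gives $V=\sum_iV_i$, and \eqref{eq:cube} follows from Step 2. Finally, $V$ is split by \eqref{eq:product}.
\end{proof}

\section{Characterization of the expected value functions}\label{sec:main}

We show first that conical denominators are necessary, and then that they are sufficient.

\subsection{The necessary condition}

For later use, we allow polynomial costs in this direction.

\begin{proposition}\label{prop:necessary}
Let $P$ be a polyhedral family over $X$, let $\theta(x,y)$ be a polynomial, and set $\phi(x):=\E_{\iota_x}[\theta(x,\cdot)]$. Then $\phi$ is continuous and piecewise rational, and every reduced presentation of $\phi$ is conical.
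\end{proposition}

\begin{proof}
We may assume $n:=\dim X\ge1$. On each simplex of Proposition~\ref{prop:cube}, formula \eqref{eq:cube} gives $\phi\circ\Phi=M/V$ for a polynomial $M$. So $\phi$ is continuous on that simplex. Substituting $u_k=t_k/t_{k-1}$ and clearing denominators, we obtain a presentation.

Now let $q\phi=p$ on an $n$-dimensional polytope $C\subseteq X$, with $p$ and $q\ne 0$ coprime. Fix $\bar x\in C$, which we take as the origin. Let $H$ be the lowest-degree homogeneous part of $q$. Apply Proposition~\ref{prop:cube} to the restriction of $P$ to $C$ and to the point $\bar x$. We first prove \eqref{eq:conical} on each simplex $\sigma$ containing $\bar x$.

We have $(p\circ\Phi)V=(q\circ\Phi)M$. The substitution \eqref{eq:duffy} is an isomorphism between the rings of Laurent polynomials in $t$ and in $u$. These rings are factorial, and $p$ and $q$ remain coprime in them. So $q\circ\Phi$ divides $V$ as a Laurent polynomial. Write
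\[
q\circ\Phi=u^\alpha\tilde q,
\]
where $u^\alpha$ is a monomial and no $u_k$ divides the polynomial $\tilde q$. Then $\tilde q$ divides $V$ as a polynomial, so it has no zero in the cube. It is also split, by unique factorization: its restriction to $\{u_k=0\}$ divides a nonzero product of two polynomials in disjoint sets of variables.

The positive continuous function $\tilde q(u)/\tilde q(0,u_2,\dots,u_n)$ satisfies \eqref{eq:descent}. Indeed, it equals $1$ on $\{u_1=0\}$, and on $\{u_k=0\}$ with $k\ge2$ the factor that depends on $u_{k+1},\dots,u_n$ cancels. So it equals $e_\sigma\circ\Phi$ for a positive continuous function $e_\sigma$ on $\sigma$. Since $v_0=0$, we have $\Phi(u)=u_1\Phi(1,u_2,\dots,u_n)$. Hence $H\circ\Phi$ is the term of lowest order in $u_1$ of $q\circ\Phi$, that is,
\[
H\circ\Phi=u^\alpha\tilde q(0,u_2,\dots,u_n).
\]
We conclude that $q=e_\sigma H$ on $\sigma$.

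It remains to match the functions $e_\sigma$. Write $q/H=q^*/H^*$ in lowest terms. By density, $e_\sigma H^*=q^*$ on $\sigma$. If $H^*$ vanished on a facet of $\sigma$, so would $q^*$, and they would have a common affine factor. Thus $e_\sigma=q^*/H^*$ on a dense subset of each facet. Consequently, if two simplices containing $\bar x$ share a facet, their functions agree on it.

If $x\in C$ is close to $\bar x$, every simplex that contains $x$ also contains $\bar x$. Any two of these simplices are joined by a chain of simplices containing $x$ in which consecutive members share a facet: follow a generic segment between their interiors, close to $x$. So all the values $e_\sigma(x)$ agree, and they define the function $e$ of \eqref{eq:conical}.
\end{proof}

\subsection{The sufficient condition}

Let $\GG$ be the smallest stable class that is closed under reciprocals of positive functions. Lemma~\ref{lem:product} only lets us divide by means of positive variables. In the next proof, such variables are obtained by working in small neighborhoods.

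\begin{proposition}\label{prop:sufficient}
Let $\phi$ be continuous on a polytope $C$, and let $q\phi=p$ on $C$, where $p$ and $q$ are polynomials and $q$ is conical on $C$. Then $\phi\in\NN(C)\cap\GG(C)$.
\end{proposition}

\begin{proof}
Let $\A$ be either $\NN$ or $\GG$. We use induction on $n=\dim C$, the case $n=0$ being trivial. By compactness and Lemma~\ref{lem:glue}, it suffices to cover a neighborhood in $C$ of each $\bar x\in C$ by finitely many polytopes contained in $C$ on which $\phi$ belongs to $\A$.

Take $\bar x=0$ and write $q=eH$ on $U$ as in \eqref{eq:conical}, with $e(0)=1$ and $d:=\deg H$. For small $\delta>0$, the polytope $\delta C$ is a neighborhood of $0$ in $C$ and lies in $U$. It is the union of the pyramids
\[
K=\{s\xi: s\in[0,1],\ \xi\in F\},
\]
where $F$ runs over the facets of $\delta C$ that do not contain $0$. Fix one of them. The polynomial $H$ is homogeneous and $0\notin\aff F$, so $H$ is nonzero on $\aff F$. Moreover, $H$ is conical on $F$, because $H=q/e$ on $F$ and $q$ has a factorization \eqref{eq:conical} at every point of $F$.

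Denote by $p_j$ and $q_j$ the homogeneous parts of degree $j$ of $p$ and $q$, and let $N\geq1$ bound their degrees. For $s\in(0,1]$ and $\xi\in F$ with $H(\xi)\ne0$, we have
\[
e(s\xi)=\sum_js^{j-d}\,\frac{q_j(\xi)}{H(\xi)},\qquad
(e\phi)(s\xi)=\sum_js^{j-d}\,\frac{p_j(\xi)}{H(\xi)}.
\]
The left-hand sides tend to $1$ and to $\phi(0)$ as $s\to0$. Therefore
\begin{equation}\label{eq:expansion}
e(s\xi)=1+\sum_{j=1}^Ns^jg_j(\xi),\qquad
(e\phi)(s\xi)=\phi(0)+\sum_{j=1}^Ns^jf_j(\xi),
\end{equation}
with $g_j=q_{d+j}/H$ and $f_j=p_{d+j}/H$.

The coefficients of a polynomial in $s$ of degree at most $N$ are fixed linear combinations of its values at $N+1$ given points. As $e$ and $e\phi$ are continuous on $K$, the functions $g_j$ and $f_j$ extend continuously to $F$. By density, \eqref{eq:expansion} holds on all of $K$, and $Hg_j=q_{d+j}$ and $Hf_j=p_{d+j}$ hold on all of $F$. The induction hypothesis gives $g_j,f_j\in\A(F)$.

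Let $\ell$ be the linear function equal to $1$ on $F$. The function $G_j(s\xi):=s^jg_j(\xi)$ on $K$ is the product of $\ell^{j-1}$ and the perspective $\ell(x)g_j(x/\ell(x))$. So $G_j\in\A(K)$. The same holds with $f_j$ in place of $g_j$. Thus $e$ and $e\phi$ belong to $\A(K)$. If $\A=\GG$, we conclude at once that $\phi=(e\phi)/e\in\GG(K)$.

If $\A=\NN$, write $G_j=\E z_j$, where the linear variables $z_j$ are defined on a common family $P$ over $K$ and satisfy $|z_j|\le\kappa$. For $\eta\in(0,1]$ and $x\in\eta K$, we have $G_j(x)=\eta^jG_j(x/\eta)$. So on $\eta K$ the function $e$ is the mean of the linear variable
\[
1+\sum_{j=1}^N\eta^jz_j(x/\eta,y),\qquad y\in P(x/\eta).
\]
This variable is positive once $\kappa\sum_j\eta^j<1$. Then $e\in\NN^+(\eta K)$, and Lemma~\ref{lem:product} yields $\phi=(e\phi)/e\in\NN(\eta K)$. With a common $\eta$, the pyramids $\eta K$ cover the neighborhood $\eta\delta C$, which completes the proof.
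\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
For a polytope $X$ and a function $\phi:X\to\R$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\phi\in\NN(X)$, that is, $\phi$ is the objective \eqref{eq:phi} of a linear bilevel program under the neutral belief.
\item[(ii)] $\phi$ is continuous and piecewise rational, and all its reduced presentations are conical.
\item[(iii)] $\phi$ is continuous and has a conical presentation.
\item[(iv)] $\phi\in\GG(X)$, that is, $\phi$ is obtained from constants by finitely many sums, products, reciprocals of positive functions and perspectives.
\end{enumerate}
In particular, $\NN(X)$ is an algebra that contains the reciprocal of each of its positive members.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:means} and Proposition~\ref{prop:necessary} show that (i) implies (ii), and (ii) implies (iii) because reduced presentations exist. By Proposition~\ref{prop:sufficient} and Lemma~\ref{lem:glue}, (iii) implies both (i) and (iv).

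Since $\NN$ is stable, (iv) will imply (i) once we know that $\NN$ is closed under reciprocals of positive functions. Let $\phi\in\NN(X)$ be positive, with a conical presentation $(C_i,p_i,q_i)$. Then $p_i=\phi q_i$ is conical on $C_i$, as $\phi$ can be absorbed into the factor $e$ of \eqref{eq:conical}. So $(C_i,q_i,p_i)$ is a conical presentation of $1/\phi$. Since (iii) implies (i), we get $1/\phi\in\NN(X)$.
\end{proof}

\begin{corollary}\label{cor:examples}
\begin{enumerate}
\item If $X$ is an interval, $\NN(X)$ is the set of all continuous piecewise rational functions on $X$.
\item For every $X$, the set $\NN(X)$ contains all continuous functions that are piecewise polynomial over finitely many polytopes, and all rational functions whose denominator has no zero in $X$.
\item For every $k$, there is a rational function of class $C^k$ on $[-1,1]^2$ that is not in $\NN([-1,1]^2)$.
\end{enumerate}
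\end{corollary}

\begin{proof}
The first two assertions follow from (iii) and Example~\ref{ex:conical}. For the third, take $x_1^N/(x_1^4+x_2^2)$ with $N>2k+4$, extended by $0$ at the origin. Its derivatives of order at most $k$ are $O((x_1^4+x_2^2)^{(N-4-2k)/4})$, so it is of class $C^k$. The fraction is reduced and its denominator is not conical, so (ii) fails.
\end{proof}

\section{Applications to bilevel programming}\label{sec:app}

We keep the linear follower \eqref{eq:S}. In the first two subsections, the leader has a general cost $\theta(x,y)$, and her belief has a density $\rho(x,y)$ that is positive on the graph of $S$, as in \cite{SS,CFSS}. Her objective is then
\begin{equation}\label{eq:general}
\phi(x)=\frac{\E_{\iota_x}[\theta(x,\cdot)\rho(x,\cdot)]}{\E_{\iota_x}[\rho(x,\cdot)]}.
\end{equation}

\subsection{Polynomial costs and densities}

\begin{corollary}
If $\theta$ and $\rho$ are polynomials, the function \eqref{eq:general} belongs to $\NN(X)$. So does the variance of $\theta$ under the same belief.
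\end{corollary}

\begin{proof}
By Proposition~\ref{prop:necessary} and Theorem~\ref{thm:main}, the numerator and the denominator in \eqref{eq:general} belong to $\NN(X)$, and hence so does the quotient. For the variance, apply this to $\theta^2$ and subtract $\phi^2$.
\end{proof}

Thus a mean-variance leader with polynomial data has the same objective as a risk-neutral leader with linear cost and neutral belief who faces another linear follower.

\subsection{Differences of convex functions}

For smooth data, Proposition~\ref{prop:cube} gives a second-order strengthening of Lipschitz continuity.

\begin{theorem}\label{thm:dc}
Let $n=\dim X\ge1$. There is a function $\Omega$, which depends only on $S$ and is a finite sum of Euclidean norms of affine maps, with the following property. If $\theta$ and $\rho$ are of class $C^{n+1}$ on $\R^n\times\R^m$ and $\phi$ is given by \eqref{eq:general}, then $\gamma\Omega+\phi$ and $\gamma\Omega-\phi$ are convex and Lipschitz on $X$ for all large $\gamma$.
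\end{theorem}

\begin{proof}
Take a triangulation from Proposition~\ref{prop:cube}. Regard the coordinates $t_j^\sigma$ and $\mu_j^\sigma$ of each simplex as affine functions on $\R^n$, and define
\[
\Omega:=\sum_\sigma\Big(\sum_{j=1}^nN_j^\sigma+\sum_{j=0}^n|\mu_j^\sigma|\Big),\qquad
N_j^\sigma:=\sqrt{(t_{j-1}^\sigma)^2+(t_j^\sigma)^2}.
\]

Fix $\sigma$ and drop it from the notation. By \eqref{eq:cube}, the function $R:=\phi\circ\Phi$ has a $C^{n+1}$ extension to a neighborhood of the cube. In particular, $\phi$ is continuous. By \eqref{eq:descent}, $\partial_jR$ vanishes on the faces $\{u_i=0\}$ with $i<j$. Integrating in $u_1,\dots,u_{j-1}$, we get $\partial_jR=t_{j-1}R_j$ on the cube, where
\[
R_j(u):=\int_{[0,1]^{j-1}}(\partial_1\cdots\partial_jR)(s_1u_1,\dots,s_{j-1}u_{j-1},u_j,\dots,u_n)\,ds
\]
is of class $C^1$.

Let dots denote derivatives along a unit-speed segment in the interior of $\sigma$. From $t_j=u_jt_{j-1}$ we obtain
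\[
t_{j-1}\dot u_j=\dot t_j-u_j\dot t_{j-1},\qquad t_{j-1}\ddot u_j=-2\dot t_{j-1}\dot u_j .
\]
The first identity shows that $\dot\phi=\sum_jR_j(\dot t_j-u_j\dot t_{j-1})$ is bounded. As $\sigma$ is arbitrary, $\phi$ is Lipschitz on $X$. Next,
\[
\ddot\phi=\sum_{i,j}\partial_i\partial_jR\,\dot u_i\dot u_j+\sum_jt_{j-1}R_j\ddot u_j ,
\]
and $\partial_i\partial_jR=(\partial_it_{j-1})R_j+t_{j-1}\partial_iR_j$ for $i\le j$. Since $\partial_jt_{j-1}=0$ and $\sum_{i<j}(\partial_it_{j-1})\dot u_i=\dot t_{j-1}$, the terms in which $R_j$ is not differentiated cancel. This leaves
\[
\ddot\phi=\sum_jt_{j-1}\Big(\partial_jR_j\,\dot u_j^2+2\sum_{i<j}\partial_iR_j\,\dot u_i\dot u_j\Big).
\]
For $i<j$ we have $t_{j-1}\le t_{i-1}$, so $2t_{j-1}|\dot u_i\dot u_j|\le t_{i-1}\dot u_i^2+t_{j-1}\dot u_j^2$. Hence $|\ddot\phi|\le\kappa\sum_jt_{j-1}\dot u_j^2$ for a constant $\kappa$. On the other hand, $N_j=t_{j-1}(1+u_j^2)^{1/2}$ satisfies
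\[
\ddot N_j=t_{j-1}(1+u_j^2)^{-3/2}\,\dot u_j^2\ge2^{-3/2}\,t_{j-1}\dot u_j^2 .
\]
All terms of $\Omega$ are convex. So for large $\gamma$, the functions $\gamma\Omega\pm\phi$ are convex on each simplex.

At a relative interior point of a facet of $\sigma$ we have $t_{n-1}=\mu_{n-1}+\mu_n>0$, so $\phi|_\sigma$ is $C^1$ up to that point. Across a facet $\{\mu_j^\sigma=0\}$ shared by two simplices, the jump of $\nabla\phi$ is therefore normal to the facet, and it is bounded. For large $\gamma$ it is dominated by the jump of $\nabla(\gamma|\mu_j^\sigma|)$. Thus $\gamma\Omega\pm\phi$ are convex along every segment that avoids the faces of codimension two and meets facets transversally. These segments are dense, and the result follows by continuity.
\end{proof}

\begin{remark}
One cannot replace $\Omega$ by the sum of a quadratic function and a PL function. Indeed, $x_2^2/x_1$ on the triangle $0\le x_2\le x_1\le1$ is a perspective of $\xi\mapsto\xi^2$. So it is of the form \eqref{eq:phi}, and its Hessian is unbounded.
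\end{remark}

\subsection{Optimal solutions and complexity}

By Remark~\ref{rem:rational}, every real algebraic number is the unique minimizer of a function \eqref{eq:phi} with rational data: take the square of its minimal polynomial on a small rational interval. There is a counterpart in terms of complexity. The optimistic and pessimistic linear bilevel problems belong to NP \cite{Buchheim}. Recall that $\exists\R\supseteq\mathrm{NP}$ is the class of problems that reduce in polynomial time to the solvability of a system of polynomial equations and inequalities over $\R$.

\begin{theorem}\label{thm:etr}
Given rational data, it is $\exists\R$-hard to decide whether the function \eqref{eq:phi} satisfies $\min_X\phi\le0$. This holds even if $c=0$ and $S(x)$ is a product of planar trapezoids.
\end{theorem}

\begin{proof}
By \cite{AAM}, it is $\exists\R$-complete to decide whether a system of equations of the types $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=1$ has a solution in $[1/2,2]^n$. Let $X$ be the set of points of this box that satisfy the linear equations. Its emptiness can be tested in polynomial time, so we assume $X\ne\emptyset$.

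For $0<a<a'$, the mean of $y_1$ on the trapezoid $\{|y_1|\le a,\ 0\le y_2\le a'+y_1\}$ is $a^2/(3a')$. For each equation $x_ix_j=1$, give the follower three such trapezoids, in separate variables, with $(a,a')$ equal to
\[
\Big(\frac14,\ x_i\Big),\qquad\Big(\frac{x_j+1}4,\ x_i+1\Big),\qquad\Big(\frac{2x_j+1}4,\ x_i+2\Big).
\]
In all three cases $0<a<a'$ on the box. Give their first coordinates the leader's costs $24$, $-48$ and $24$, and set all other costs to zero. The contribution of this equation to $\phi$ is
\[
\frac1{2x_i}-\frac{(x_j+1)^2}{x_i+1}+\frac{(2x_j+1)^2}{2(x_i+2)}
=\frac{(x_ix_j-1)^2}{x_i(x_i+1)(x_i+2)} .
\]
Hence $\min_X\phi\le0$ if and only if the system has a solution.
\end{proof}

In these instances $\phi$ has a short explicit formula, so the hardness does not come from the computation of volumes or centroids.

\section{Conclusion and open questions}\label{sec:conclusion}

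We have described all the objectives of linear bilevel programs under the neutral belief. Beyond continuity and piecewise rationality, the linear structure imposes only one condition, and it concerns the zeros of the denominators.

Our construction uses compactness, and we have not estimated the size of the follower's problem that is needed to represent a given rational function. We also do not know which functions arise when $c=0$, so that $S$ has convex graph. By Remark~\ref{rem:rational}, this class contains the polynomials with rational coefficients on rational polytopes. Finally, we leave open whether Theorem~\ref{thm:dc} holds for costs that merely have a Lipschitz gradient.

\end{document}
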